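\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Least asymmetry estimator for lattice regression with an unknown separable Gaussian covariance structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a linear regression model observed once on an $N\times N$ lattice, whose errors are Gaussian with covariance matrix $\Sigma_1\otimes\Sigma_2$. Both factors are unknown and need not be stationary, sparse or parametric, so there are more covariance parameters than observations. We assume a known bound, which may be as large as $e^{o(N)}$, on the eigenvalues of $\Sigma_1\otimes\Sigma_2$ and of its inverse. Suppose that the singular values $s_1\ge\cdots\ge s_N$ of every linear combination of the whitened regressors satisfy $\sum_k ks_k^2\ge\theta N\sum_k s_k^2$ for a fixed $\theta>0$. We construct an estimator whose mean squared error matrix is, for large $N$, at most a constant times that of generalized least squares with the true covariance matrix. The constant depends only on $\theta$ and the number of regressors. For one regressor we prove a minimax lower bound of order $N/\sum_k ks_k^2$, which shows that the condition on the singular values is necessary. The estimator does not estimate either factor. It locates the center of symmetry of the averaged logarithms of the leading minors of the residual matrix.
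\end{abstract}

\section{Introduction}

Separable covariance structures are a standard model for data on a lattice (Martin 1979; Genton 2007). In regression they make the generalized least squares estimator (GLSE) cheap to compute, and the GLSE can be far more accurate than the least squares estimator (LSE). However, the GLSE requires the true covariance matrix, and a spatial data set usually provides one realization from which to learn it.

Hirano (2012) addressed both the cost and the infeasibility of the GLSE with a pseudo best estimator (PBE), whose working covariance matrix is the Kronecker product of two autoregressive covariance matrices. He obtained its asymptotic covariance matrix for stationary errors and a fixed working model, complementing the results of Yajima and Matsuda (2008) on the LSE and GLSE. In his simulations a fitted PBE was usually close to the GLSE. The PBE uses two kinds of structure: separability, and a stationary model along each axis. Stationarity is also the basis of the classical feasible versions of the GLSE for time series (Hannan 1963; Amemiya 1973). We ask what separability achieves by itself. Can the accuracy of the GLSE be attained from one realization when the two factors are unknown and unstructured?

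There are reasons to expect a negative answer. The factors have $N^2+N-1$ free parameters, and there are $N^2$ observations. Their maximum likelihood estimator is not unique even if the mean is known (Drton et al.\ 2021). Moreover, Hoff (2016) showed that one square matrix admits no nontrivial invariant test of whether one factor is the identity when the other is arbitrary. Methods that weight or decorrelate such data, a problem raised by Efron (2009), therefore regularize the factors (Allen and Tibshirani 2012; Zhou 2014). The closest work to ours is Hornstein et al.\ (2019), who analyzed a feasible GLSE for group means from one matrix using sparse inverse factors. We know of no earlier guarantee relative to the GLSE when both factors are unstructured and may be badly conditioned.

Our main contribution is a positive answer, up to a constant factor, for Gaussian errors on a square lattice. We assume that the eigenvalues of the covariance matrix lie in a known interval $[\kappa^{-1},\kappa]$, with $\log\kappa$ at most a small multiple of $N$. We also assume that the singular values of the whitened regressors are spread over a positive fraction of the $N$ available directions, in the sense of condition (c) in Section 3. Then a least asymmetry estimator (LAE) has a mean squared error matrix bounded by a constant multiple of that of the GLSE. For one regressor we prove that the spread condition is necessary. The information of the GLSE is the sum $\sum_ks_k^2$ of the squared singular values, whereas a feasible estimator has, in the minimax sense, information of order at most $\sum_k(k/N)s_k^2$. Without the spread condition, and for polynomial $\kappa$, a preliminary estimator attains this order up to logarithmic factors, unless the first $O(\log N)$ terms dominate the sum.

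The proof rests on two estimates for a standard Gaussian matrix $Z$ and a deterministic matrix $H$. The function $H\mapsto E\log|\det(H+Z)|$ is Lipschitz with a constant free of the dimension. Also, the average of the logarithms of the absolute leading minors of $H+Z$ has bounded variance when the Frobenius norm of $H$ is $O(N)$. Concentration of random determinants was studied by Costello and Vu (2009), among others. Cipolloni et al.\ (2026) proved that the log-determinants of the leading minors of a matrix with independent identically distributed entries and a scalar shift converge to a logarithmically correlated field. We need nonasymptotic bounds that are uniform over matrix shifts, and we prove them directly.

Section 2 describes the model and defines the LAE. Section 3 states the lower and upper bounds. Section 4 gives examples, and Section 5 discusses what remains open. Appendices A and B contain the lemmas and the proofs of the theorems.

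\section{Linear regression model and the least asymmetry estimator}

Let $N\ge2$. We arrange the observations on the lattice $\{1,\ldots,N\}^2$ in an $N\times N$ matrix
\[
Y=X(\bm\beta)+\mathcal E,\qquad X(\bm b)=\sum_{j=1}^p b_jX_j ,
\]
where $X_1,\ldots,X_p$ are linearly independent nonstochastic matrices and $\bm\beta\in\mathbb R^p$ is unknown. Stacking the rows gives $\bm y=X\bm\beta+\bm\epsilon$, with an $N^2\times p$ design matrix $X$ and $\Sigma=E[\bm\epsilon\bm\epsilon']$. After a linear change of parameter we may assume that $X'X=I_p$. The two classical estimators are
\[
\hat{\bm\beta}_{GLSE}=(X'\Sigma^{-1}X)^{-1}X'\Sigma^{-1}\bm y,\qquad \hat{\bm\beta}_{LSE}=X'\bm y .
\]

For a matrix $W$, let $s_1(W)\ge s_2(W)\ge\cdots$ be its singular values. We write $\|W\|$ for its operator norm, $\|W\|_F$ for its Frobenius norm, $W^+$ for its Moore--Penrose inverse and $W_{[m]}$ for its upper left $m\times m$ block. The Euclidean norm is $|\cdot|$. Define
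\[
F_m(\bm b)=\log\bigl|\det\,(Y-X(\bm b))_{[m]}\bigr|,\qquad \bar F(\bm b)=\frac1N\sum_{m=1}^NF_m(\bm b).
\]
For a given $\bm b$, one Gaussian elimination of the residual matrix yields all of these values in $O(N^3)$ operations.

Suppose that the errors are Gaussian with mean zero and $\Sigma=\Sigma_1\otimes\Sigma_2$. Let $\Sigma_i=L_iL_i'$ with $L_i$ lower triangular. Then $\mathcal E=L_1ZL_2'$, where $Z$ is a standard Gaussian matrix, that is, its entries are independent $N(0,1)$ variables. The whitened regressors and the associated norm are
\[
S(\bm h)=L_1^{-1}X(\bm h)(L_2')^{-1},\qquad
\|\bm h\|_\Sigma=\|S(\bm h)\|_F=(\bm h'X'\Sigma^{-1}X\bm h)^{1/2}.
\]
The singular values of $S(\bm h)$ would be the same for any other square roots of $\Sigma_1$ and $\Sigma_2$. Since the $L_i$ are triangular,
\begin{equation}\label{key}
F_m(\bm b)=\gamma_m+\log\bigl|\det\,(Z-S(\bm b-\bm\beta))_{[m]}\bigr|,
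\end{equation}
where $\gamma_m=\log\det(L_1)_{[m]}+\log\det(L_2)_{[m]}$ does not depend on $\bm b$. Thus the increments of $F_m$ are the same as if the data had been whitened with the true covariance matrix.

The profile log-likelihood of $\bm b$ is $-NF_N(\bm b)$ plus a constant. It is unbounded near every real zero of the determinant, so we do not maximize it. Instead we use the fact that, by \eqref{key}, the function $E F_m$ is symmetric about $\bm\beta$. Estimating a center by minimizing asymmetry is an old idea for distribution functions (Schuster and Narvarte 1973). We apply it here in two steps.

Fix $\kappa\ge N$, and put $\mathbb G=\kappa^{-1}\mathbb Z^p$ and $\mathbb G_0=\{\bm h\in\mathbb G:|\bm h|\le4\kappa^2\}$. The preliminary estimator is
\[
\tilde{\bm\beta}=\argmin_{\bm b\in\mathbb G,\ |\bm b-\hat{\bm\beta}_{LSE}|\le2\kappa}\ \max_{\bm h\in\mathbb G_0}\bigl|F_N(\bm b+\bm h)-F_N(\bm b-\bm h)\bigr|.
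\]
Next, let $\mathcal K$ be the convex hull of the points $\pm\bm h$ such that
\begin{equation}\label{window}
\bm h\in\mathbb G_0,\qquad F_N(\tilde{\bm\beta}+\bm h)-F_N(\tilde{\bm\beta})\le N .
\end{equation}
With $\rho=(N^{-1}\log\kappa)^{1/2}$, the LAE is
\[
\hat{\bm\beta}_{LAE}=\argmin_{\bm b\in\tilde{\bm\beta}+\rho\mathcal K}\ \int_{\mathcal K}\bigl|\bar F(\bm b+\bm h)-\bar F(\bm b-\bm h)\bigr|\,d\bm h .
\]
With probability one, every $F_m$ is finite on $\mathbb G$ and locally integrable. Hence the last criterion is continuous in $\bm b$, and both minima are attained. Ties are broken lexicographically.

\section{Properties of $\tilde{\bm\beta}$ and $\hat{\bm\beta}_{LAE}$ relative to $\hat{\bm\beta}_{GLSE}$}

We use three conditions.

\medskip\noindent
(a) $\bm\epsilon$ is Gaussian with mean zero and $\Sigma=\Sigma_1\otimes\Sigma_2$, where $\Sigma_1$ and $\Sigma_2$ are positive definite $N\times N$ matrices.

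\noindent
(b) The eigenvalues of $\Sigma$ lie in $[\kappa^{-1},\kappa]$.

\noindent
(c) For some $\theta\in(0,1]$ and all $\bm h\in\mathbb R^p$,
\[
\sum_{k=1}^N k\,s_k(S(\bm h))^2\ \ge\ \theta N\sum_{k=1}^N s_k(S(\bm h))^2 .
\]

Condition (a) imposes no structure within a factor. Condition (b) serves to make the search finite, and it is weak. For instance, the single choice $\kappa=Ne^{\sqrt N}$ covers, for large $N$, every model in which the eigenvalues and their reciprocals grow at most polynomially. Condition (c) says that no combination of the whitened regressors is close to a matrix of rank $o(N)$. The estimators do not use $\theta$.

We begin with the limit on what any estimator can do. Let $p=1$, let $X_1$ have rank $r$, and fix $s=(s_1,\ldots,s_r)$ with $s_1\ge\cdots\ge s_r>0$. Let $\Theta(s)$ be the set of pairs $(\Sigma_1,\Sigma_2)$ for which the nonzero singular values of $S(1)$ are $s_1,\ldots,s_r$. The GLSE has the same variance $1/\sum_ks_k^2$ at every point of $\Theta(s)$.

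\begin{theorem}\label{lower}
Let $p=1$, assume (a), and put $\delta=\{N/(12\sum_kks_k^2)\}^{1/2}$. For every estimator $T$, which may depend on $s$,
\[
\max_{\beta\in\{0,\delta\}}\ \sup_{(\Sigma_1,\Sigma_2)\in\Theta(s)}P(|T-\beta|\ge\delta/2)\ \ge\ \frac14 .
\]
If $r=N$, the supremum may be restricted to pairs for which the eigenvalues of $\Sigma$ lie in $[s_N(X_1)^2/s_1^2,\ 1/s_N^2]$.
\end{theorem}

The next bound holds for every design.

\begin{theorem}\label{general}
Under (a) and (b), there is a constant $C$ depending only on $p$ such that, with probability at least $1-C\kappa^{-10}$,
\[
\max_{1\le k\le N}\ k\min\Bigl\{1,\ \frac{s_k(S(\tilde{\bm\beta}-\bm\beta))}{\sqrt N}\Bigr\}\ \le\ C\log\kappa .
\]
\end{theorem}

For $p=1$, the event in Theorem \ref{general} gives $|\tilde\beta-\beta|\,ks_k\le C\sqrt N\log\kappa$ for all $k>C\log\kappa$, and hence
\begin{equation}\label{nearly}
(\tilde\beta-\beta)^2\sum_{k>C\log\kappa}ks_k^2\ \le\ C^2N(\log\kappa)^2\log(eN).
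\end{equation}
Suppose that $\kappa$ is polynomial in $N$ and that the terms with $k>C\log\kappa$ carry a fixed fraction of $\sum_kks_k^2$. Then \eqref{nearly} matches the squared error in Theorem \ref{lower} up to a factor $(\log N)^3$, without knowledge of $s$.

Our main theorem shows that under (c) the second step removes all logarithms.

\begin{theorem}\label{main}
There are positive constants $c_0$ and $C$, depending only on $p$ and $\theta$, such that under (a)--(c) and $\log\kappa\le c_0N$,
\[
E\bigl[(\hat{\bm\beta}_{LAE}-\bm\beta)(\hat{\bm\beta}_{LAE}-\bm\beta)'\bigr]\ \le\ C\,(X'\Sigma^{-1}X)^{-1}=C\Cov(\hat{\bm\beta}_{GLSE})
\]
in the positive semidefinite order, for every $\bm\beta\in\mathbb R^p$.
\end{theorem}

For one nonsingular regressor, Theorems \ref{lower} and \ref{main} give a necessary and sufficient condition for the accuracy of the GLSE to be attainable up to a constant.

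\begin{corollary}\label{iff}
For each $N$, let $p=1$, let $X_1$ be nonsingular, and let $s$ and $\kappa$ satisfy $\kappa\ge\max\{N,\,s_1^2/s_N(X_1)^2,\,1/s_N^2\}$, with $\log\kappa=o(N)$. Under (a), define
\[
\mathcal R_N=\inf_T\,\sup\frac{E(T-\beta)^2}{\Var(\hat\beta_{GLSE})},\qquad
\theta_N=\frac{\sum_kks_k^2}{N\sum_ks_k^2},
\]
where the supremum is over $\beta\in\mathbb R$ and all pairs in $\Theta(s)$ satisfying (b). Then $\limsup_N\mathcal R_N<\infty$ if and only if $\liminf_N\theta_N>0$.
\end{corollary}

\begin{proof}
Theorem \ref{lower} gives $\mathcal R_N\ge(\delta^2/16)\sum_ks_k^2=1/(192\,\theta_N)$. The converse follows from Theorem \ref{main}.
\end{proof}

\section{Examples}

Condition (c) involves the design and the covariance matrix together. It follows from separate conditions on each.

\begin{proposition}\label{suff}
Let $\eta>0$ and $K\ge1$, and suppose that $k=\lceil\eta N\rceil\le N/3$. Assume that
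\begin{align}
(\det\Sigma_i)^{1/N}&\le K\lambda_{\min}(\Sigma_i),\qquad i=1,2,\label{cov}\\
s_{3k}(X(\bm h))^2&\ge\eta\|X(\bm h)\|_F^2/N,\qquad\bm h\in\mathbb R^p.\label{des}
\end{align}
Then (c) holds with $\theta=\eta^3K^{-2/\eta}/2$.
\end{proposition}

\begin{proof}
By \eqref{cov}, $s_{k+1}(L_i)^2\le K^{N/(k+1)}\lambda_{\min}(\Sigma_i)\le K^{1/\eta}\lambda_{\min}(\Sigma_i)$. The product inequality for singular values (Horn and Johnson 1991, Theorem 3.3.16) gives
\[
s_{3k}(X(\bm h))\le s_{k+1}(L_1)\,s_k(S(\bm h))\,s_{k+1}(L_2).
\]
Also $\|X(\bm h)\|_F^2\ge\lambda_{\min}(\Sigma_1)\lambda_{\min}(\Sigma_2)\|\bm h\|_\Sigma^2$. Therefore $s_k(S(\bm h))^2\ge\eta K^{-2/\eta}\|\bm h\|_\Sigma^2/N$. The left side of (c) is at least $k^2s_k(S(\bm h))^2/2$.
\end{proof}

Condition \eqref{cov} concerns eigenvalues only, so the eigenvectors may be arbitrary. It holds for every stationary process whose spectral density is bounded away from zero, because $(\det\Sigma_i)^{1/N}$ is at most the variance. The density may be unbounded, so strong dependence is allowed. It also holds for an autoregression with coefficients $\phi_j$ started at zero, including one with unit roots. In that case $\Sigma_i^{-1}$ is proportional to $B'B$ with $\det B=1$ and $\|B\|\le1+\sum_j|\phi_j|$, so we may take $K=(1+\sum_j|\phi_j|)^2$.

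Condition \eqref{des} holds for randomized treatments. If $p$ is fixed and the regressors consist of independent random signs, it holds with $\eta=1/10$ with probability tending to one. This follows from the quarter-circle law applied on a finite net of directions $\bm h$.

\medskip\noindent
\textit{Unit roots.} Let $\Sigma_1=\Sigma_2=(\min(i,j))$, so that (b) holds with $\kappa=N^4$. Take one regressor with independent $\pm1$ entries, and measure $\beta$ on this scale. The variance of the LSE, averaged over the signs, is $(\tr\Sigma_1)^2/N^4\to1/4$. The variance of the GLSE is $(1+o_P(1))/(4N^2)$. By Theorem \ref{main}, on a set of designs with probability tending to one, the LAE has mean squared error $O(N^{-2})$. The same bound holds if the rows and columns have been permuted in an unknown way.

\medskip\noindent
\textit{Power laws.} Let $s_k=k^{-a}$ with $a\ge0$ in Corollary \ref{iff}. The accuracy of the GLSE is attainable up to a constant exactly when $a<1/2$. For $1/2<a<1$ the variance of the GLSE is bounded, while the squared error in Theorem \ref{lower} has order $N^{2a-1}$. For polynomial $\kappa$, \eqref{nearly} attains this order up to logarithms.

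\medskip\noindent
\textit{Trends.} The three regressors in the simulations of Hirano (2012) have rank at most two. For such a regressor, Theorem \ref{lower} shows that every estimator loses a factor of at least $N/384$ relative to the GLSE in the worst case over all separable covariance matrices. Some further assumption, such as the stationarity used by the PBE, is therefore indispensable for estimating these coefficients efficiently.

As nuisance terms, trends can be removed exactly. Suppose that the mean also contains $U_1A'+BU_2'$, where the $U_i$ are known $N\times q$ matrices of rank $q$ and $A,B$ are unknown. This includes an intercept, row and column effects, and the above trends. Let the columns of $O_i$ be an orthonormal basis of the orthogonal complement of the range of $U_i$. Then $O_1'YO_2$ satisfies (a) and (b) on a lattice of side $N-q$. The kernel of this transformation is exactly the nuisance space, so the GLSE of $\bm\beta$ is unchanged. Theorem \ref{main} applies when its conditions hold in the reduced model.

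\section{Conclusion and future studies}

Under (a)--(c), with $\log\kappa\le c_0N$, one realization suffices to estimate regression coefficients with the accuracy of the GLSE up to a constant, although neither covariance factor is estimated. For one regressor, the weighted sum $\sum_k(k/N)s_k^2$ bounds the order of the available information and, in the setting of Corollary \ref{iff}, decides when this accuracy is attainable.

Several questions remain. We have not determined the best constant in Theorem \ref{main}. When (c) fails, a logarithmic gap remains between Theorems \ref{lower} and \ref{general}, and Theorem \ref{general} says nothing about regressors of rank $O(\log\kappa)$. The grid search was chosen to simplify the proof. Its size is polynomial in $\kappa$ for fixed $p$, and we have not studied faster searches or numerical performance. Finally, the proofs use normality and exact separability, so they do not cover the isotropic Mat\'ern model.

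\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix A : Technical Lemmas}

In this appendix $C$ and $c$ denote positive absolute constants, and $Z$ is a standard Gaussian matrix of the appropriate size. We use two known facts.

First, let $W=H+Z$ be $n_1\times n_2$, with $n_1\le n_2$ and $H$ fixed. For a fixed unit vector $x$,
\begin{equation}\label{chi}
|W^+x|^{-2}\ \text{is stochastically at least }\chi^2_{n_2-n_1+1}.
\end{equation}
Indeed, after a rotation $x$ is the first coordinate vector $e_1$. Then $|W^+x|^{-2}$ is the squared distance from the first row to the span of the other rows, which is conditionally a noncentral $\chi^2_{n_2-n_1+1}$ variable. This argument, and its use with a random $x$ in Lemma \ref{var}, follow Sankar et al.\ (2006).

Second, by Carbery and Wright (2001), a nonzero polynomial $\Pi$ of degree at most two in a standard Gaussian vector satisfies
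\begin{equation}\label{cw}
P\bigl(|\Pi|\le\varepsilon(E\Pi^2)^{1/2}\bigr)\le C\varepsilon^{1/2},\qquad\varepsilon>0.
\end{equation}

For a square matrix $H$, put
\[
\Phi(H)=E\log|\det(H+Z)| .
\]
This Gaussian convolution is smooth, and it depends only on the singular values of $H$. In particular it is even.

\begin{lemma}\label{phi}
Let $H$ be an $m\times m$ matrix with $m\le N$.

(i) $\|\nabla\Phi(H)\|_F\le C$. If $H$ is nonsingular, then also $\|\nabla\Phi(H)\|_F\le2\|H^{-1}\|_F$.

(ii) For $0\le x\le y$,
\[
\Phi(yH)-\Phi(xH)\ge c\sum_{i=1}^m\log\frac{N+y^2s_i(H)^2}{N+x^2s_i(H)^2}.
\]
\end{lemma}

\begin{proof}
We may take $H=\diag(h_1,\ldots,h_m)$, and by continuity we may assume that all $h_i>0$. Conjugation by diagonal sign matrices fixes $H$ and preserves $\Phi$. Hence $\nabla\Phi(H)$ is diagonal, with entries $g_i=\partial\Phi/\partial h_i$.

Put $W=H+Z$ and fix $i$. Let $K$ be the inverse of the matrix obtained by deleting row $i$ and column $i$ from $W$. Let $u'$ and $v$ be that row and that column without their common entry. Then $K,u,v,Z_{ii}$ are independent, and $u,v$ are standard Gaussian vectors. Define
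\[
\zeta=Z_{ii}-u'Kv,\qquad\omega=1+|Kv|^2,\qquad\Omega=1+\|K\|_F^2 .
\]
We have $\det W=(h_i+\zeta)/\det K$, and $\zeta$ is $N(0,\omega)$ given $(K,v)$. The formula $\log|z|=\int_0^\infty(e^{-t}-\cos zt)\,t^{-1}dt$ therefore gives
\begin{equation}\label{sine}
g_i=E\int_0^\infty\sin(h_it)\,e^{-\omega t^2/2}\,dt .
\end{equation}

(i) The function
\[
\varphi(t)=E[e^{-\omega t^2/2}\mid K]=e^{-t^2/2}\prod_j\{1+t^2s_j(K)^2\}^{-1/2}
\]
is decreasing on $t>0$ and is at most $(1+\Omega t^2)^{-1/2}$. The integrals of $\sin(h_it)\varphi(t)$ over successive half periods alternate in sign and decrease in size. Thus
\[
0\le\int_0^\infty\sin(h_it)\varphi(t)\,dt\le\int_0^{\pi/h_i}\sin(h_it)\varphi(t)\,dt\le\min\Bigl\{\frac2{h_i},\frac{\pi}{\sqrt\Omega}\Bigr\}.
\]
This proves the second bound in (i), and it also gives
\begin{equation}\label{gi}
g_i^2\le C\,E\frac1{h_i^2+\Omega}.
\end{equation}
To sum over $i$, place index $i$ last and use the block inverse
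\[
W^{-1}=\begin{pmatrix}K&0\\0&0\end{pmatrix}+\frac1{h_i+\zeta}\begin{pmatrix}-Kv\\1\end{pmatrix}\begin{pmatrix}-u'K&1\end{pmatrix}.
\]
Given $K$, both $\omega$ and $1+|K'u|^2$ have mean $\Omega$, and $(h_i+\zeta)^2$ has mean $h_i^2+\Omega$. By Markov's inequality and \eqref{cw}, with conditional probability at least $1/2$,
\[
c\Omega\le\omega\le C\Omega,\qquad1+|K'u|^2\le C\Omega,\qquad c\Omega\le(h_i+\zeta)^2\le C(h_i^2+\Omega).
\]
On this event $\|W^{-1}\|_F^2\le C\Omega$ and $|W^{-1}e_i|^2=\omega/(h_i+\zeta)^2\ge c\Omega/(h_i^2+\Omega)$. With \eqref{gi} we obtain
\[
g_i^2\le C\,E\frac{|W^{-1}e_i|^2}{\|W^{-1}\|_F^2}.
\]
The ratios on the right sum to one over $i$, which proves (i).

(ii) As a function of $h=h_i$, the integral $d(h)$ in \eqref{sine} satisfies $\omega d'(h)=1-hd(h)$ and $d(0)=0$. Hence
\[
d(h)=\frac1\omega\int_0^he^{-(h^2-z^2)/(2\omega)}dz\ \ge\ \frac{1-e^{-h^2/\omega}}h\ \ge\ \frac h{h^2+\omega}.
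\]
By \eqref{chi}, $|Kv|\le4|v|$ with probability at least $3/4$. By Markov's inequality, $|v|^2\le4(m-1)$ with probability at least $3/4$. So $P(\omega\le64N)\ge1/2$, and $g_i\ge ch_i/(h_i^2+N)$. Applying this at $xH$ gives
\[
\frac d{dx}\Phi(xH)\ge c\sum_i\frac{xh_i^2}{x^2h_i^2+N},
\]
and integration proves (ii).
\end{proof}

Write $P_vf(W)=Ef(W+\sqrt v\,Z)$ for the heat semigroup. For $f=\log|\det|$ on $m\times m$ matrices, $P_vf(W)=(m/2)\log v+\Phi(W/\sqrt v)$. Lemma \ref{phi} therefore gives
\begin{equation}\label{heat}
\|\nabla P_vf(W)\|_F\le\min\{Cv^{-1/2},\ 2\|W^{-1}\|_F\}.
\end{equation}

\begin{lemma}\label{conc}
For every $m\times m$ matrix $H$ and every $t\ge1$,
\[
P\bigl(\bigl|\log|\det(H+Z)|-\Phi(H)\bigr|>t\bigr)\le Cme^{-ct}.
\]
Moreover, $\Var(\log|\det(H+Z)|)\le C\log(2m)$.
\end{lemma}

\begin{proof}
Let $B_u$ be a matrix of independent standard Brownian motions, and let $f=\log|\det|$. The process $M_u=P_{1-u}f(H+B_u)$ is a square integrable martingale with $M_0=\Phi(H)$ and $M_1=f(H+B_1)$. By It\^o's formula, its quadratic variation is the integral of $\|\nabla P_{1-u}f(H+B_u)\|_F^2$.

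Let $0<v\le1/2$. By \eqref{heat}, the quadratic variation on $[0,1-v]$ is at most $C\log(1/v)$. For $u\ge1/2$ and $a>0$, \eqref{chi} gives
\[
E\min\{a^2,\|(H+B_u)^{-1}\|_F^2\}\le m\,E\min\{a^2,2/\chi_1^2\}\le Cma .
\]
Using \eqref{heat} again, we obtain
\[
E(M_1-M_{1-v})^2\le Cm\int_{1-v}^1(1-u)^{-1/2}du\le Cm\sqrt v .
\]
The choice $v=1/(2m^2)$ gives the variance bound. For $v=e^{-2t}$, the exponential martingale inequality gives $P(|M_{1-v}-M_0|>t/2)\le2e^{-ct}$, and Chebyshev's inequality gives $P(|M_1-M_{1-v}|>t/2)\le Cme^{-t}$.
\end{proof}

A single log-determinant has variance of order $\log N$ already for $H=0$. The next lemma shows that averaging over the minors removes this factor. It uses the semigroup representation of a covariance, a standard tool in the study of superconcentration (Chatterjee 2014).

\begin{lemma}\label{var}
Let $H$ be an $N\times N$ matrix with $\|H\|_F\le\lambda N$, where $\lambda\ge1$, and let $f_m=\log|\det(H+Z)_{[m]}|$. Then
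\[
|\Cov(f_m,f_n)|\le C\log\frac{2\lambda N}{|n-m|+1},\qquad
\Var\Bigl(\frac1N\sum_{m=1}^Nf_m\Bigr)\le C\log(2\lambda).
\]
\end{lemma}

\begin{proof}
The second bound follows from the first, since $\sum_{l=1}^N\log(N/l)\le N$. For $|n-m|<8$, the first bound follows from Lemma \ref{conc}. So let $l=n-m\ge8$ and $q=\lfloor l/2\rfloor$.

An orthogonal transformation of rows $m+1,\ldots,n$ changes neither $f_m$ nor $f_n$, and it preserves the law of $Z$. Choose it from the singular value decomposition of these $l$ rows of $H_{[n]}$. We may then assume that the matrix $H_2$ formed by the last $q$ rows of $H_{[n]}$ satisfies
\[
\|H_2\|\le\|H\|_F/\sqrt{l-q+1}\le\lambda N/\sqrt q .
\]
Let $W_1=H_1+Z_1$ consist of the first $n-q$ rows of $(H+Z)_{[n]}$. Then $f_m$ is a function of $W_1$. Let the $q$ columns of $Q$ be an orthonormal basis of the kernel of $W_1$. Factoring the determinant into two volumes gives
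\[
G(W_1):=E[f_n\mid W_1]=\tfrac12\log\det(W_1W_1')+\Phi(H_2Q).
\]
This function is smooth on the matrices of full row rank. The gradient of its first term is $(W_1^+)'$. Along a smooth curve we can choose $Q$ with $Q'dQ=0$, and then $dQ=-W_1^+(dW_1)Q$. Lemma \ref{phi}(i) yields
\begin{equation}\label{gradG}
\|\nabla G(W_1)\|_F\le\|W_1^+\|_F+C\|H_2\|\,\|W_1^+\| .
\end{equation}

By \eqref{chi}, $E\|W_1^+\|_F^2\le N/(q-1)$. To bound the operator norm, let $j=\lfloor q/4\rfloor\ge1$ and let $x$ be an independent standard Gaussian vector in $\mathbb R^{n-q}$. Projecting $x$ on a top singular vector of $W_1^+$, and then using \eqref{chi}, we have
\[
(2j-1)!!\;E\|W_1^+\|^{2j}\le E|W_1^+x|^{2j}\le E|x|^{2j}\,E(\chi^2_{q+1})^{-j}\le(2N)^j(2/q)^j .
\]
Since $(2j-1)!!\ge(j/e)^j$, it follows that $E\|W_1^+\|^2\le CN/q^2$. Thus \eqref{gradG} gives
\[
\Gamma^2:=E\|\nabla G(W_1)\|_F^2\le C\lambda^2(N/q)^3 .
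\]
The rank deficient matrices form an algebraic set of codimension $q+1\ge2$, which almost every line parallel to a coordinate axis misses. Hence $\nabla G$ is the weak gradient of $G$, and $\nabla P_vG=P_v\nabla G$.

Let $B_u$ now be a matrix Brownian motion of the size of $W_1$. Jensen's inequality gives $E\|\nabla P_vG(H_1+B_{1-v})\|_F^2\le\Gamma^2$ for $0<v<1$. On the other hand, with $f=\log|\det|$ on $n\times n$ matrices,
\[
P_vG(w)=E\,(P_vf)\begin{pmatrix}w\\H_2+\sqrt{1-v}\,Z\end{pmatrix}.
\]
So $\|\nabla P_vG\|_F\le Cv^{-1/2}$ everywhere, by \eqref{heat}. The same bound holds for $\nabla P_vf_m$. By the It\^o isometry,
\begin{align*}
|\Cov(f_m,f_n)|=|\Cov(f_m,G)|
&=\Bigl|\int_0^1E\langle\nabla P_vf_m,\nabla P_vG\rangle(H_1+B_{1-v})\,dv\Bigr|\\
&\le C\int_0^1v^{-1/2}\min\{\Gamma,v^{-1/2}\}\,dv\le C\log(2+\Gamma).
\end{align*}
The bound on $\Gamma$ completes the proof.
\end{proof}

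The last lemma is used for the lower bound.

\begin{lemma}\label{fisher}
Let $D=\diag(s_1,\ldots,s_r)$ with $s_1\ge\cdots\ge s_r>0$. Let $V$ be uniformly distributed on the orthogonal group and independent of the $r\times r$ matrix $Z$. If $g$ is the density of $W=ZD^{-1}V'$, then
\[
\mathcal J:=E\|\nabla\log g(W)\|_F^2\le12\sum_{k=1}^rks_k^2 .
\]
\end{lemma}

\begin{proof}
Put $\Lambda=VD^2V'$ and $\bar\Lambda=E[\Lambda\mid W]$. Up to a constant, $-\log g(W)=\psi(W'W)$, where
\[
\psi(A)=-\log E\exp\{-\tr(A\Lambda)/2\}.
\]
The function $\psi$ is concave, and $\nabla\psi(W'W)=\bar\Lambda/2$. Integration by parts gives $\mathcal J=E[\Delta(-\log g)(W)]$, where $\Delta$ is the Laplacian.

The density $g$ is invariant under orthogonal multiplication on either side. It therefore suffices to bound the Laplacian at a diagonal $W$. There $\bar\Lambda=\diag(a_1,\ldots,a_r)$, by invariance under changes of sign. For $W_t=W+te_ie_j'$, the second derivative of $W_t'W_t$ is $2e_je_j'$. By concavity of $\psi$, the second derivative of $-\log g$ in the direction $e_ie_j'$ is at most $a_j$. The density depends only on the singular values, so it is also invariant under transposition, and the same derivative is at most $a_i$. Writing $a_{(1)}\ge\cdots\ge a_{(r)}$ for the eigenvalues of $\bar\Lambda$, we obtain for every $W$
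\[
\Delta(-\log g)(W)\le\sum_{i,j}\min\{a_{(i)},a_{(j)}\}\le2\sum_{i=0}^{r-1}\sum_{j>i}a_{(j)} .
\]

The inner sum is at most $\tr\{(I-\Pi_i)\bar\Lambda\}$ for any orthogonal projection $\Pi_i$ of rank $i$. Let $\Pi_i$ project on the span of the first $i$ columns of $W^{-1}=VDZ^{-1}$. As $\Pi_i$ is a function of $W$,
\[
\mathcal J\le2\sum_{i=0}^{r-1}E\tr\{(I-\Pi_i)\Lambda\}=2\sum_{i=0}^{r-1}E\|(I-V'\Pi_iV)D\|_F^2 .
\]
The first $i$ columns of $Z^{-1}$ span a uniformly distributed subspace. Hence $V'\Pi_iV$ has the law of the projection on the range of $D\Xi$, where $\Xi$ is a standard Gaussian $r\times i$ matrix.

We finish with the argument for randomized range approximation of Halko et al.\ (2011, Theorem 10.5). For $i\ge3$ put $k=\lfloor(i-1)/2\rfloor$. Split $D=\diag(D_1,D_2)$ and $\Xi=(\Xi_1',\Xi_2')'$ after row $k$. The columns of $D\Xi\Xi_1^+$ lie in the range of $D\Xi$, and they differ from the first $k$ columns of $D$ only by the block $D_2\Xi_2\Xi_1^+$. Since $E\|\Xi_1^+\|_F^2=k/(i-k-1)\le1$,
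\[
E\|(I-V'\Pi_iV)D\|_F^2\le\|D_2\|_F^2+E\|D_2\Xi_2\Xi_1^+\|_F^2\le2\sum_{j>k}s_j^2 .
\]
For $i\le2$ the final bound holds trivially with $k=0$. The term $s_j^2$ occurs only for $0\le i\le2j$, that is, at most $3j$ times.
\end{proof}

\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix B : Proofs of Theorems 1--3}

\noindent\textbf{Proof of Theorem \ref{lower}}
\medskip

After fixed orthogonal transformations of the rows and columns, we may write $X_1=(JA,0)$. Here $J$ consists of the first $r$ columns of $I_N$, and $A$ is the diagonal matrix of nonzero singular values of $X_1$. Take $D$ and $V$ as in Lemma \ref{fisher}, an independent standard Gaussian $(N-r)\times r$ matrix $\Xi$, and $\sigma>0$. Define a prior on the covariance factors by
\[
\Sigma_1=I_N,\qquad\Sigma_2=U'U,\qquad U=\begin{pmatrix}D^{-1}V'A&0\\\sigma\Xi A&I_{N-r}\end{pmatrix}.
\]
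Since $X_1U^{-1}=(JVD,0)$, the prior is supported on $\Theta(s)$. If $r=N$, the second block row and column are absent. In that case the eigenvalues of $\Sigma$ lie in the stated interval, because $\|A\|\le\|X_1\|_F=1$.

Split $Y=\beta X_1+ZU$ and $Z$ after column $r$. Then
\[
Y_2=Z_2,\qquad Y_1A^{-1}=\beta J+Z_1D^{-1}V'+\sigma Z_2\Xi .
\]
Let the $r$ columns of $O=O(Z_2)$ be an orthonormal basis of the orthogonal complement of the range of $Z_2$. The data are equivalent to the triple
\[
Z_2,\qquad O'Y_1A^{-1}=\beta O'J+W,\qquad
\sigma^{-1}Z_2^+Y_1A^{-1}=\Xi+\sigma^{-1}Z_2^+(\beta J+Z_1D^{-1}V').
\]
Here $W=O'Z_1D^{-1}V'$ is independent of $Z_2$ and has the density $g$ of Lemma \ref{fisher}. Given $(Z,V)$, the third component is a standard Gaussian matrix with a shift that tends to zero as $\sigma\to\infty$. By dominated convergence, for each fixed $\beta$, the law of the triple converges in total variation to the law in which the third component is the independent matrix $\Xi$. It is therefore enough to compare the laws of the first two components.

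The law of $\nabla\log g(W)$ is invariant under permutations and sign changes of rows and columns. Its entries are thus uncorrelated, with common variance $\mathcal J/r^2$. Since $E\|O'J\|_F^2=r^2/N$, the Fisher information for $\beta$ in the first two components is $\mathcal J/N$ for every $\beta$. By Lemma \ref{fisher} this is at most $\delta^{-2}$. The square root of their joint density therefore moves in $L^2$ with speed at most $1/(2\delta)$ as $\beta$ varies. So the total variation distance between $\beta=0$ and $\beta=\delta$ is at most $1/2$.

The events $\{|T|<\delta/2\}$ and $\{|T-\delta|<\delta/2\}$ are disjoint. Hence the two error probabilities, averaged over the prior, sum to at least $1/2-o(1)$ as $\sigma\to\infty$. This proves the theorem. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem \ref{general}}
\medskip

Constants may now depend on $p$. By (b) and $X'X=I_p$,
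\[
\kappa^{-1/2}|\bm h|\le\|\bm h\|_\Sigma\le\kappa^{1/2}|\bm h|,\qquad\Cov(\hat{\bm\beta}_{LSE})\le\kappa I_p .
\]
Let $\mathcal A$ be the event that $|\hat{\bm\beta}_{LSE}-\bm\beta|\le\kappa$ and
\begin{equation}\label{event}
|F_N(\bm b)-\gamma_N-\Phi(S(\bm b-\bm\beta))|\le C_1\log\kappa
\quad\text{for all }\bm b\in\mathbb G,\ |\bm b-\bm\beta|\le7\kappa^2 .
\end{equation}
The first requirement fails with probability at most $C\kappa^{-10}$, by Markov's inequality for the twentieth moment. The second involves at most $(15\kappa^3)^p$ points. By \eqref{key}, Lemma \ref{conc} and $N\le\kappa$, we can choose $C_1$ so that $P(\mathcal A^c)\le C\kappa^{-10}$. From now on we work on $\mathcal A$. Every point at which $F_N$ is evaluated in the definitions of $\tilde{\bm\beta}$ and $\mathcal K$ is then covered by \eqref{event}.

Let $\bm\beta^*$ be a point of $\mathbb G$ nearest to $\bm\beta$. Since $p\le N^2$, we have $|\bm\beta^*-\bm\beta|\le\sqrt p/(2\kappa)\le1/2$, so $\bm\beta^*$ is a candidate in the definition of $\tilde{\bm\beta}$. Also $\|\bm\beta^*-\bm\beta\|_\Sigma\le(p/N)^{1/2}$. By Lemma \ref{phi}(i), we may replace $S(\bm b-\bm\beta)$ by $S(\bm b-\bm\beta^*)$ in \eqref{event}, with a new bound $t=C\log\kappa$.

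As $\Phi$ is even, the criterion is at most $2t$ at $\bm\beta^*$, and hence also at $\tilde{\bm\beta}$. Put $\bm d=\tilde{\bm\beta}-\bm\beta^*$. Then $\bm d\in\mathbb G$ and $|\bm d|\le4\kappa$, so $x\bm d\in\mathbb G_0$ for $x=1,\ldots,N$. Taking $\bm h=x\bm d$ gives
\[
\Phi((x+1)S(\bm d))-\Phi((x-1)S(\bm d))\le4t .
\]
Fix $k$ and let $u=\min\{1,s_k(S(\bm d))/\sqrt N\}$. The summands in Lemma \ref{phi}(ii) are nonnegative and increase with the singular value. Therefore
\[
k\log\Bigl(1+\frac{4xu^2}{1+(x-1)^2u^2}\Bigr)\le Ct,\qquad x=1,\ldots,N.
\]
If $u\ge1/N$, take $x=\lceil1/u\rceil$. The logarithm is then at least $\log(1+2u)\ge u$, so $ku\le Ct$. If $u<1/N$, then $ku\le1$.

Finally, replacing $\bm d$ by $\tilde{\bm\beta}-\bm\beta$ changes each singular value by at most $(p/N)^{1/2}$, and so changes $ku$ by at most $\sqrt p$. The asserted inequality thus holds on $\mathcal A$. \hfill$\Box$

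\bigskip
\noindent\textbf{Proof of Theorem \ref{main}}
\medskip

Constants may now depend on $p$ and $\theta$. The constant $c_0$ is chosen last, small enough for the requirements below. Note that $\log2\le\log\kappa\le c_0N$ forces $N\ge(\log2)/c_0$, and that $\rho\le\sqrt{c_0}$. Write $\mathcal B(a)=\{\bm h:\|\bm h\|_\Sigma\le aN\}$, and let $\nu$ be the volume of $\mathcal B(1)$.

First, we describe the mean of $\bar F$. Put
\[
\Psi_m(\bm h)=\Phi(S(\bm h)_{[m]})-\Phi(0_{m\times m}),\qquad\bar\Psi=\frac1N\sum_{m=1}^N\Psi_m .
\]
By \eqref{key}, $E\bar F(\bm b)$ equals $\bar\Psi(\bm b-\bm\beta)$ plus a constant. By Lemma \ref{phi}, each $\Psi_m$ is even, nonnegative and $C$-Lipschitz for $\|\cdot\|_\Sigma$, and it vanishes at the origin.

Let $k_0=\lceil\theta N/2\rceil$. On the left side of (c), the terms with $k<k_0$ sum to at most $(\theta N/2)\|\bm h\|_\Sigma^2$, and the others sum to at most $N^2s_{k_0}(S(\bm h))^2$. Hence
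\begin{equation}\label{spread}
s_{k_0}(S(\bm h))^2\ge\frac{\theta}{2N}\|\bm h\|_\Sigma^2 .
\end{equation}
By interlacing, $s_j(S(\bm h)_{[m]})\ge s_{j+2(N-m)}(S(\bm h))$ whenever $j+2(N-m)\le N$. So for $m\ge N-\theta N/8$, the matrix $S(\bm h)_{[m]}$ has at least $\theta N/4$ singular values that are at least $s_{k_0}(S(\bm h))$. There are at least $\theta N/8$ such values of $m$. Lemma \ref{phi}(ii) now gives
\begin{equation}\label{growth}
\min\{\Psi_N(\bm h),\bar\Psi(\bm h)\}\ge cN\log\Bigl(1+\frac{\theta\|\bm h\|_\Sigma^2}{2N^2}\Bigr).
\end{equation}

Next, we identify $\mathcal K$ on the event $\mathcal A$ of the preceding proof. Apply the inequality of Theorem \ref{general} with $k=k_0$. For small $c_0$ we have $C\log\kappa<k_0$, so the minimum there is not equal to one. Then \eqref{spread} gives
\begin{equation}\label{pilot}
\|\tilde{\bm\beta}-\bm\beta\|_\Sigma\le C\log\kappa .
\end{equation}
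By \eqref{event}, \eqref{pilot} and the Lipschitz property, for all $\bm h\in\mathbb G_0$,
\[
|F_N(\tilde{\bm\beta}+\bm h)-F_N(\tilde{\bm\beta})-\Psi_N(\bm h)|\le C\log\kappa\le N/2 .
\]
A point satisfying \eqref{window} therefore has $\Psi_N(\bm h)\le3N/2$. By \eqref{growth} it lies in $\mathcal B(a_2)$, for a constant $a_2\ge1$.

Conversely, choose a constant $a_1\in(0,1]$ such that $\Psi_N\le N/2$ on $\mathcal B(2a_1)$. A point of $\mathbb G\cap\mathcal B(2a_1)$ has $|\bm h|\le2N\sqrt\kappa\le4\kappa^2$, so it satisfies \eqref{window}. Each grid cell has $\|\cdot\|_\Sigma$-diameter at most $(p/\kappa)^{1/2}\le a_1N$. Every point of $\mathcal B(a_1)$ is thus a convex combination of points of $\mathbb G\cap\mathcal B(2a_1)$. We conclude that
\begin{equation}\label{sandwich}
\mathcal B(a_1)\subset\mathcal K\subset\mathcal B(a_2).
\end{equation}
Since $\log\kappa=\rho^2N$, \eqref{pilot} and \eqref{sandwich} show that $\bm\beta\in\tilde{\bm\beta}+\rho\mathcal K$ for small $c_0$. Every $\bm b$ in this set satisfies $\|\bm b-\bm\beta\|_\Sigma\le2\rho a_2N\le a_1N/8$.

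Third, we control the noise in the second criterion. Define
\[
R=\frac1\nu\int_{\mathcal B(2a_2)}|\bar F(\bm\beta+\bm h)-E\bar F(\bm\beta+\bm h)|\,d\bm h .
\]
The domain of integration is not random. By \eqref{key}, Jensen's inequality and Lemma \ref{var} with $\lambda=2a_2$, we have $ER^2\le C$. On $\mathcal A$, for every candidate $\bm b$, the criterion of the LAE differs by at most $2R\nu$ from
\[
\int_{\mathcal K}|\bar\Psi(\bm b-\bm\beta+\bm h)-\bar\Psi(\bm b-\bm\beta-\bm h)|\,d\bm h .
\]
This comparison holds for each realization, so it needs no independence between $\mathcal K$ and $\bar F$. The last integral vanishes at the candidate $\bm b=\bm\beta$. With $\bm d=\hat{\bm\beta}_{LAE}-\bm\beta$, minimality and \eqref{sandwich} give
\begin{equation}\label{basic}
\int_{\mathcal B(a_1)}|\bar\Psi(\bm h+\bm d)-\bar\Psi(\bm h-\bm d)|\,d\bm h\le4R\nu .
\end{equation}

Fourth, we bound the left side of \eqref{basic} from below. Suppose that $\bm d\ne\bm0$, and let $J=\lfloor a_1N/(4\|\bm d\|_\Sigma)\rfloor$. Then $J\ge2$ and $a_1N/4\le\|2J\bm d\|_\Sigma\le a_1N/2$. By \eqref{growth}, $\bar\Psi(2J\bm d)\ge2a_3N$ for a constant $a_3>0$. By the Lipschitz property, there is a constant $a_4\in(0,a_1/2]$ such that, for all $\bm z\in\mathcal B(a_4)$,
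\[
a_3N\le\bar\Psi(\bm z+2J\bm d)-\bar\Psi(\bm z)
=\sum_{j=1}^J\{\bar\Psi(\bm h_j+\bm d)-\bar\Psi(\bm h_j-\bm d)\},
\]
where $\bm h_j=\bm z+(2j-1)\bm d\in\mathcal B(a_1)$. Integrating over $\bm z$ and applying \eqref{basic} to each term gives
\[
a_3a_4^pN\nu\le4JR\nu\le\frac{a_1NR\nu}{\|\bm d\|_\Sigma}.
\]
Thus $\|\bm d\|_\Sigma\le CR$ on $\mathcal A$, and $E[\|\bm d\|_\Sigma^2\,1_{\mathcal A}]\le C$.

Finally, the definitions give $|\bm d|\le|\hat{\bm\beta}_{LSE}-\bm\beta|+2\kappa+4\kappa^2$ on the whole sample space. Hence $E\|\bm d\|_\Sigma^4\le C\kappa^{10}$. Since $P(\mathcal A^c)\le C\kappa^{-10}$, the Cauchy--Schwarz inequality gives $E[\|\bm d\|_\Sigma^2\,1_{\mathcal A^c}]\le C$. The positive semidefinite matrix
\[
(X'\Sigma^{-1}X)^{1/2}\,E[\bm d\bm d']\,(X'\Sigma^{-1}X)^{1/2}
\]
therefore has trace $E\|\bm d\|_\Sigma^2\le C$, and so it is at most $CI_p$. \hfill$\Box$

\section*{References}
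\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Allen, G. I. and Tibshirani, R. (2012). Inference with transposable data: modelling the effects of row and column correlations. \textit{J. R. Stat. Soc. B} 74, 721--743.
\item Amemiya, T. (1973). Generalized least squares with an estimated autocovariance matrix. \textit{Econometrica} 41, 723--732.
\item Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \textit{Math. Res. Lett.} 8, 233--248.
\item Chatterjee, S. (2014). \textit{Superconcentration and Related Topics}. Springer.
\item Cipolloni, G., Erd\H{o}s, L. and Kolupaiev, O. (2026). The non-Hermitian minor process. arXiv:2605.21265.
\item Costello, K. P. and Vu, V. (2009). Concentration of random determinants and permanent estimators. \textit{SIAM J. Discrete Math.} 23, 1356--1371.
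\item Drton, M., Kuriki, S. and Hoff, P. (2021). Existence and uniqueness of the Kronecker covariance MLE. \textit{Ann. Statist.} 49, 2721--2754.
\item Efron, B. (2009). Are a set of microarrays independent of each other? \textit{Ann. Appl. Stat.} 3, 922--942.
\item Genton, M. G. (2007). Separable approximations of space-time covariance matrices. \textit{Environmetrics} 18, 681--695.
\item Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. \textit{SIAM Rev.} 53, 217--288.
\item Hannan, E. J. (1963). Regression for time series. In \textit{Time Series Analysis} (M. Rosenblatt, ed.), 17--37. Wiley.
\item Hirano, T. (2012). Pseudo best estimator by a separable approximation of spatial covariance structures. arXiv:1212.6596.
\item Hoff, P. D. (2016). Limitations on detecting row covariance in the presence of column covariance. \textit{J. Multivariate Anal.} 152, 249--258.
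\item Horn, R. A. and Johnson, C. R. (1991). \textit{Topics in Matrix Analysis}. Cambridge University Press.
\item Hornstein, M., Fan, R., Shedden, K. and Zhou, S. (2019). Joint mean and covariance estimation with unreplicated matrix-variate data. \textit{J. Amer. Statist. Assoc.} 114, 682--696.
\item Martin, R. J. (1979). A subclass of lattice processes applied to a problem in planar sampling. \textit{Biometrika} 66, 209--217.
\item Sankar, A., Spielman, D. A. and Teng, S.-H. (2006). Smoothed analysis of the condition numbers and growth factors of matrices. \textit{SIAM J. Matrix Anal. Appl.} 28, 446--476.
\item Schuster, E. F. and Narvarte, J. A. (1973). A new nonparametric estimator of the center of a symmetric distribution. \textit{Ann. Statist.} 1, 1096--1104.
\item Yajima, Y. and Matsuda, Y. (2008). Asymptotic properties of the LSE of a spatial regression in both weakly and strongly dependent stationary random fields. CIRJE Discussion Paper, University of Tokyo.
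\item Zhou, S. (2014). Gemini: graph estimation with matrix variate normal instances. \textit{Ann. Statist.} 42, 532--562.
\end{list}

\end{document}
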